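# Dynamic Learning and Pricing with Forward-Looking Customers: One Permanent Price Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who learns a feature-based pricing rule over a single run of $T$ periods. Customers know her algorithm, forecast its prices and time their purchases, and she has no model of how they do so. We assume that customers take prices as given and maximize expected utility net of undiscounted payments. We also assume that total revenue is smooth and strongly concave in the price process, and that sales have bounded second moments. We verify these conditions for Poisson populations of dynamic logit customers of arbitrary patience, under explicit bounds on prices, purchase probabilities and market size.

We propose a "permanent price shock" algorithm, which randomizes once, across customers, and charges two halves of the market slightly different multiples of a common price. In every equilibrium, its regret against commitment to the best linear rule in $m$ features is $O(\sqrt{mT\log T})$. This bound does not depend on patience and is optimal up to the logarithm. If instead all customers must see the same price, the minimax regret in logit markets with patience $H$ and one feature is $\sqrt{HT}$, up to logarithms. It is therefore nearly linear when customers can wait through the whole horizon.

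*Key words:* revenue management; pricing; strategic customers; endogeneity; model misspecification; Slutsky symmetry

## 1. Introduction

Nambiar, Simchi-Levi and Wang (2019) showed that a seller can learn the best linear pricing rule even when she misjudges how features affect demand. Their random price shock (RPS) algorithm perturbs the price independently in each period and uses the perturbation as an instrument. They ended by asking whether the approach extends to other sources of endogeneity, such as strategic customers.

With strategic customers, a valid instrument can measure the wrong thing. A one-day discount draws purchases from other days, so the response to it overstates the response to a lasting discount. The seller needs the effect of today's price on revenue in *all* periods. That includes earlier periods, in which customers were forecasting today's price, and later periods, which she has not yet seen. If customers are patient for as long as the horizon lasts, she cannot wait for these effects to play out. Moreover, the forecasts depend on her learning algorithm, whose data depend on the forecasts.

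We show that this total effect can be observed immediately. Give a random half of the customers a small permanent percentage discount. Today's difference in sales between the two halves measures how today's demand responds to all past and future prices. If customers maximize utility net of payments, cross-price effects between dates are symmetric. The same difference then measures how all past and future revenue responds to today's price.

### 1.1. Overview

Our benchmark is the revenue that the seller would have earned by committing to the best linear rule, with customers responding to that commitment. We assume throughout that revenue is smooth and strongly concave in the price process.

- **Two prices remove the cost of patience.** Against price-taking, utility-maximizing customers, the permanent price shock (PPS) algorithm has regret $O(\sqrt{mT\log T})$ in every equilibrium (Theorem 1). We assume no stationarity, and no bound on the length of customers' memory or foresight.
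- **The rate is optimal, and symmetry is needed.** If symmetry fails by an amount $\epsilon$, PPS loses a further $O(\epsilon^2T)$. Up to the logarithm, neither term can be improved by using more customer groups (Theorem 2).
- **One price is not enough.** In dynamic logit markets with patience $H$, every policy that shows all customers the same price has worst-case regret $\Omega(\sqrt{HT}/\log^{3/2}T)$, already for $m=1$ (Theorem 3). This covers RPS, switchback experiments and announced price schedules. A block version of RPS attains $O(\sqrt{mHT\log T})$ in these markets (Theorem 4).

For the logit markets, we prove concavity from explicit conditions on the primitives. We also prove that equilibria exist and that price taking is exactly optimal, although there are finitely many customers (Proposition 2).

### 1.2. Background and Literature Review

Su (2007) and Aviv and Pazgal (2008) study pricing with strategic customers when demand is known. Hendel and Nevo (2006) document the gap between short-run and long-run price responses. Birge, Chen and Keskin (2025) analyze markdown policies that learn demand from forward-looking customers.

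The closest regret bounds deteriorate with patience. Feldman et al. (2016) consider buyers who wait up to $H$ periods for the lowest announced price, and Koren, Livni and Mansour (2017) obtain regret $\tilde O(H^{1/3}T^{2/3})$ in that model. Their revenue is discontinuous, so their results and ours are not nested. For a single repeat buyer with discounted horizon $T_\gamma$, Amin, Rostamizadeh and Syed (2013) prove a lower bound of $\Omega(T_\gamma)$, and Haghtalab et al. (2022) attain $\tilde O(\sqrt T+T_\gamma)$. That buyer can manipulate the seller's data, which our customers have no reason to do. Arora, Dekel and Tewari (2012) show that sublinear counterfactual regret is impossible against general environments with unbounded memory.

Wu et al. (2024) study estimation of the demand gradient from switchback experiments with forward-looking buyers. In their model two price levels fail and three succeed. Theorem 3 concerns a different model, in which valuations change over time, and covers all adaptive designs.

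Several of our tools are classical. The symmetry of cross-price effects is due to Slutsky and, in the form used here, to Hotelling (1932). Its link to proportional price changes underlies the tax rule of Ramsey (1927). A related device computes gradients in equilibrium propagation (Scellier and Bengio 2017). Long-running experimental cohorts are used in industry (Hohnhold, O'Brien and Tang 2015). We also use smoothing in the manner of Flaxman, Kalai and McMahan (2005), the online Newton step of Hazan, Agarwal and Kale (2007), and the multiscale random walk of Dekel et al. (2014). Our contribution is to apply symmetry to the random price process that a learning algorithm generates in equilibrium, and to prove that randomizing over time cannot replace randomizing over customers.

**Notation.** For adapted processes $u$ and $v$, let $\langle u,v\rangle=\mathrm E\sum_{t=1}^Tu_tv_t$ and $\|v\|^2=\langle v,v\rangle$. For vectors, $|\cdot|$ is the Euclidean norm. We write $\partial_v$ for the derivative with respect to the price process in direction $v$.

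## 2. Model

A seller offers one product, with unlimited inventory, in periods $t=1,\dots,T$, where $T\ge2$. Let $\mathcal F_t$ be the public information when customers act in period $t$. It contains past sales, the seller's announcements, and prices up to and including period $t$. Let $\mathcal P$ be the set of adapted processes with values in $I=[\underline p,\bar p]$, where $0<\underline p<\bar p$.

A market assigns an adapted demand process $q(p)$ to each price process $p$ with values in a neighborhood of $I$. Here $q_t(p)$ is expected demand given $\mathcal F_t$ when customers are charged $p$ and forecast it correctly from public information. Total expected revenue is
$$R(p)=\langle p,q(p)\rangle .$$
For each bounded adapted $u$, we take $\langle u,q(p)\rangle$ to be twice continuously differentiable along any finite set of bounded adapted directions.

**Assumption 1 (regular revenue).** There are $\mu,L>0$ such that, for all $p\in\mathcal P$:

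(a) $\partial_v^2R(p)\le-\mu\|v\|^2$ for every bounded adapted $v$;

(b) the function $\phi_p(\lambda)=\langle p,q(\lambda p)\rangle$ satisfies $|\phi_p'(\lambda)|,|\phi_p''(\lambda)|\le LT$ whenever $|\lambda-1|\le\frac12$ and $\lambda p\in\mathcal P$.

Public information depends on the seller's policy. Our assumptions are required for the filtration that arises in equilibrium. In the following applications they hold for every filtration.

### 2.1. Applications of the Model

**Customers who wait.** A strategic customer buys at most once. Her type is $(b,a_1,\dots,a_T)$, with $b\in[\underline b,\bar b]\subset(0,\infty)$ and $a_t\ge0$. In each period she privately draws two independent standard Gumbel shocks $e_{t0},e_{t1}$, centered to have mean zero. Buying yields $(\log a_t+e_{t1})/b-p_t$, after which she leaves. Waiting yields $e_{t0}/b$. She cannot buy when $a_t=0$.

As in Rust (1987), her optimal behavior is given by $V_{T+1}=0$ and
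$$A_t=a_te^{-bp_t},\qquad W_t=\mathrm E[V_{t+1}\mid\mathcal F_t],\qquad V_t=\log(e^{W_t}+A_t),\qquad h_t=A_te^{-V_t}.\tag{1}$$
She reaches period $t$ with probability $\Pi_t=\prod_{s<t}(1-h_s)$ and then buys with probability $h_t$.

Types form a Poisson process with an arbitrary finite intensity measure $\nu$. There are also myopic customers, whose purchases are Poisson with mean $\xi_te^{-\beta_tp_t}$, where $\beta_t\in[\underline b,\bar b]$. The baseline $(\xi_t)$ is an arbitrary nonnegative random sequence. It is independent of the strategic population, and nobody observes it. Thus
$$q_t(p)=\int\Pi_th_t\,d\nu+\mathrm E[\xi_t\mid\mathcal F_t]\,e^{-\beta_tp_t}.$$

Put $\rho=\underline p/\bar p$ and $\bar a_t=\int a_t\,d\nu$. We call this a *logit market* if
$$\bar b\,\bar p<2,\qquad\sum_ta_te^{-b\underline p}\le\rho\ \text{ for every type},\qquad0<\underline w\le\xi_t+\bar a_t\le\bar w\ \text{ for every }t.\tag{2}$$
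The market has *patience* $H$ if, for each type, the periods with $a_t>0$ lie within $H$ consecutive periods. Conditions (2) allow $H=T$.

For example, let $b=1$ and $I=[1,1.9]$, and spread a total $\sum_ta_t=e/2$ evenly over many periods. The response to a one-period price change is then close to that of the demand curve $e^{-p}$, whose best price is $1$. The best constant price is about $1.35$.

**Repeat purchases.** Suppose that a continuum of customers choose adapted quantities to maximize $\mathrm E[f^\top q-\frac12q^\top Kq-p^\top q]$. Here $K$ is any symmetric $T\times T$ matrix with eigenvalues in $[1/\bar b,1/\underline b]$. Its off-diagonal entries describe satiation or habit, as in Becker and Murphy (1988).

On square-integrable adapted processes, the operator $(\mathcal Kq)_t=\mathrm E[(Kq)_t\mid\mathcal F_t]$ is self-adjoint and obeys the same spectral bounds. Demand is $q(p)=\mathcal K^{-1}(f-p)$, so Assumption 1 holds with $\mu=2\underline b$ and $L=\bar b\bar p^2$. When $K$ is a multiple of the identity, this is the quasi-linear model of Nambiar et al.

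### 2.2. Model Misspecification and Pricing Policies

At the start of period $t$, the seller sees a feature vector $x_t\in\mathbb R^m$ with $|x_t|\le1$. The feature sequence is fixed but arbitrary. A linear demand model with myopic customers would recommend a rule of the form
$$p^\theta_t=x_t^\top\theta,\qquad\theta\in\Theta .$$
The seller wants the best such rule, although that demand model may be wrong about features, about the shape of demand and about timing.

The set $\Theta$ is closed and convex, with diameter at most $D$, where $0<D\le T$. For some $\delta_0\in(0,\frac12]$, we assume that $\lambda p^\theta\in\mathcal P$ whenever $\theta\in\Theta$ and $|\lambda-1|\le\delta_0$.

A policy assigns customers independently and permanently to finitely many *panels*, with probabilities $\alpha_j$. It charges panel $j$ a price $p^j_t\in I$, chosen from features seen so far, past sales and random numbers. It may also make announcements. The seller observes only the sales $d^j_t$ of each panel. A policy with one panel is *anonymous*.

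The seller commits to her policy. Customers know the policy, their own panel, the feature sequence and the market primitives. An *equilibrium* is a joint law of prices and sales under which each panel responds to its own price process:
$$\mathrm E[d^j_t\mid\mathcal F_t]=\alpha_jq_t(p^j),\qquad\mathrm E\Big[\sum_j(d^j_t)^2\,\Big|\,\mathcal F_t\Big]\le\sigma^2.\tag{3}$$
The first condition expresses price taking and correct forecasts. The second is our standing assumption on the size of sales.

### 2.3. Price Endogeneity Caused by Forward-Looking Customers

Let $J_p(u,v)=\partial_v\langle u,q(p)\rangle$, with $u$ held fixed. Then
$$\partial_vR(p)=\langle v,q(p)\rangle+J_p(p,v).$$
Even if $v$ changes only one period's price, the last term involves demand in every period. In contrast, $J_p(v,p)$ involves demand only in that period. Our second assumption bounds the difference.

**Assumption 2 (asymmetry at most $\epsilon$).** For all $p\in\mathcal P$ and all bounded adapted $v$,
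$$|J_p(p,v)-J_p(v,p)|\le\epsilon\sqrt T\,\|v\| .$$

**Proposition 1.** *Suppose that each customer chooses a purchase plan to maximize expected utility minus expected total payment, and that her utility and feasible plans do not depend on $p$. Then $J_p$ is symmetric, Assumption 2 holds with $\epsilon=0$, and*
$$\partial_vR(p)=\frac{d}{d\lambda}\big\langle v,\lambda q(\lambda p)\big\rangle\Big|_{\lambda=1}.\tag{4}$$

The proposition allows private information, waiting costs and declining valuations. It requires customers and the seller to weigh payments at different dates in the same way.

**Proposition 2.** *Every logit market satisfies Assumptions 1 and 2 with*
$$\epsilon=0,\qquad\mu=e^{-3}(1-\rho)^4\,\underline b\,(2-\bar b\bar p)\,\underline w,\qquad L=16\bar b\bar p^2\bar w .$$
*It also satisfies $\partial_v^2R\ge-\bar\mu\|v\|^2$ on $\mathcal P$, where $\bar\mu=16\bar b\bar w$. Every Bayes–Nash equilibrium of the game among customers satisfies (3) with $\sigma^2=\bar w+\bar w^2$. Such an equilibrium exists whenever the policy's prices and announcements use only finitely many coin flips, all public.*

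None of these constants depends on patience or on $T$.

## 3. Permanent Price Shock Algorithm

PPS estimates the right side of (4) by a finite difference between two panels, and passes the estimate to an online Newton step. The higher price can serve as the shelf price, with the other panel holding a nontransferable coupon.

**Algorithm 1. Permanent Price Shock (PPS).**

**Input:** a shock size $\delta\in(0,\delta_0]$ and $\eta=\mu\delta^2/(6\sigma^2)$.

**Initialize:** assign each customer to panel $+$ or $-$ by a fair coin. Choose $\theta_1\in\Theta$ and set $\Sigma_0=(\eta D)^{-2}\mathrm{Id}$.

**For** $t=1,\dots,T$:

1. Set $p_t=x_t^\top\theta_t$, charge panel $\pm$ the price $(1\pm\delta)p_t$, and observe $d_t^\pm$.
2. Set $z_t=[(1+\delta)d_t^+-(1-\delta)d_t^-]/\delta$ and $g_t=z_tx_t$.
3. Set $\Sigma_t=\Sigma_{t-1}+g_tg_t^\top$. Let $\theta_{t+1}$ be the projection of $\theta_t+\eta^{-1}\Sigma_t^{-1}g_t$ onto $\Theta$ in the norm defined by $\Sigma_t$.

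### 3.1. Performance Metric

For a policy and an equilibrium, define
$$\mathrm{Regret}(T)=\sup_{\theta\in\Theta}R(p^\theta)-\sum_j\alpha_jR(p^j).$$
In the first term, customers re-optimize all their decisions against $p^\theta$. The next result bounds this counterfactual comparison by a sum of terms that the seller can estimate period by period.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $0<\delta\le\frac12$. Suppose that $\lambda p,\lambda p'\in\mathcal P$ for $|\lambda-1|\le\delta$. Define*
$$G(p)=\frac{(1+\delta)\,q((1+\delta)p)-(1-\delta)\,q((1-\delta)p)}{2\delta}.$$
*Then*
$$R(p')-R(p)\le\langle p'-p,G(p)\rangle-\frac\mu4\|p'-p\|^2+\frac{L\delta^2T}{3}+\frac{\epsilon^2T}{\mu}.$$

The inequality does not depend on how $p$ was generated. We can therefore apply it to the equilibrium price process without solving for the equilibrium.

### 3.2. An Upper Bound on Regret

Let $\ell=1+\log(1+\mu^2D^2T/\sigma^2)$, which is $O(\log T)$.

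**Theorem 1.** *Under Assumptions 1 and 2, in every equilibrium of Algorithm 1,*
$$\mathrm{Regret}(T)\le2L\delta^2T+\frac{3\sigma^2m\ell}{\mu\delta^2}+\frac{\epsilon^2T}{\mu}.$$
*If $m\ell\le T$ and $\delta=\delta_0(m\ell/T)^{1/4}$, the regret is $O(\sqrt{mT\log T}+\epsilon^2T)$, with a constant that depends only on $\mu,L,\sigma$ and $\delta_0$. In particular, it is then $O(\sqrt{mT\log T})$ in every logit market, whatever the patience.*

The algorithm needs to know neither the patience nor $\epsilon$. For fixed $m$, the gap between its two prices vanishes as $T$ grows.

### 3.3. A Lower Bound on Regret

Our lower bounds use the fixed parameters
$$I=[\tfrac12,\tfrac32],\quad\Theta=[\tfrac34,\tfrac54]^m,\quad\delta_0=\tfrac15,\quad[\underline b,\bar b]=[1,\tfrac54],\quad[\underline w,\bar w]=[1,4].\tag{5}$$

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every policy, with any number of panels.*

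*(a) For $1\le m\le T$, there are a feature sequence and a logit market with parameters (5) in which $\mathrm{Regret}(T)\ge c\sqrt{mT}$.*

*(b) For $m=1$, even $T$ and $\epsilon\in(0,1]$, there is a market in which $\mathrm{Regret}(T)\ge\epsilon^2T/64$. It satisfies Assumptions 1 and 2 and condition (3), with absolute constants $\mu,L,\sigma$.*

Part (a) uses only myopic customers and follows the argument of Broder and Rusmevichientong (2012). With two panels, forward-looking behavior thus costs at most a factor of order $\sqrt{\log T}$. Part (b) shows that panels and concavity alone do not make the problem learnable.

### 3.4. Anonymous Prices

We now require the seller to post one price per period, as RPS does. We assume for convenience that $H$ divides $T$.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $m=1$ and $x_t=1$. There are two logit markets with parameters (5) and patience $H$ such that, for every anonymous policy and every choice of Bayes–Nash equilibria, in one of the two markets*
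$$\mathrm{Regret}(T)\ge c\,\frac{\sqrt{HT}}{\log^{3/2}T}.$$

For $H=T$, anonymous policies lose $\Omega(T/\log^{3/2}T)$ on a pair of markets where PPS loses $O(\sqrt{T\log T})$.

One of the two markets has strategic customers and the other has none. The first therefore calls for a higher price. Because strategic customers time their purchases optimally, their presence shows in sales only through a martingale of small total variance. Fluctuations in the unknown baseline conceal that martingale.

The dependence on $H$ is tight up to logarithms, as the following policy shows.

**Algorithm 2. Announced block shocks.** Split the horizon into $n=T/H$ blocks of length $H$. Draw independent fair signs $\zeta_0,\dots,\zeta_{n+1}$. Run four copies of step 3 of Algorithm 1, one for each residue of the block index modulo 4, with $\eta=\mu\delta^2/(42\sigma^2H)$. In block $k$:

1. Make $\zeta_j$ and $\theta_j$ public for all $j\le k+1$.
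2. In each period $t$, charge $(1+\delta\zeta_k)x_t^\top\theta_k$, observe $d_t$, and set $z_t=(\zeta_{k-1}+\zeta_k+\zeta_{k+1})(1+\delta\zeta_k)d_t/\delta$.
3. Update $\theta_k$ to $\theta_{k+4}$ using $g_k=\sum_{t\text{ in block }k}z_tx_t$.

**Theorem 4.** *Consider a logit market with known patience $H$, and set $\delta=\delta_0\min\{1,(mH\ell/T)^{1/4}\}$. In every Bayes–Nash equilibrium, Algorithm 2 has regret $O(\sqrt{mHT\log T})$. The constant depends only on $\delta_0$ and the bounds defining a logit market.*

## 4. Conclusion

Random price shocks extend to strategic customers, at a cost that depends on how they are randomized. In logit markets, randomizing over time multiplies the worst-case regret by $\sqrt H$, up to logarithms and for a fixed number of features. Randomizing once over customers removes this factor.

The guarantees require strongly concave revenue, a seller who commits to her algorithm, and customers who cannot change panels. They do not cover inventory limits or competitors who react to the seller's prices. We also leave open the joint dependence on $m$ and $H$ for anonymous policies.

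## Appendix. Proofs

### A.1. Proof of Proposition 1

Let $S(p)$ be the customers' total optimal expected surplus, with the filtration held fixed. Plans that are optimal at $p$ remain feasible at $p+sv$, and conversely. Hence
$$-s\langle v,q(p)\rangle\le S(p+sv)-S(p)\le-s\langle v,q(p+sv)\rangle .$$
By continuity, $\partial_vS=-\langle v,q\rangle$. Thus $J_p(u,v)=-\partial_v\partial_uS$, which is symmetric because these second derivatives are continuous. The right side of (4) equals $\langle v,q(p)\rangle+J_p(v,p)$, and the left side equals $\langle v,q(p)\rangle+J_p(p,v)$. ∎

### A.2. Proof of Proposition 2

In Steps 1 and 2, $q$ and $R$ refer to a single strategic customer. Recursion (1) is a finite composition of smooth functions and conditional expectations of bounded variables, so we may differentiate under expectations.

**Step 1: the second derivative of revenue.** Let $\tau\in\{1,\dots,T,\infty\}$ be her purchase time, so that $\mathbb P(\tau=t\mid\mathcal F_T)=\Pi_th_t$. For bounded adapted $v$, put $v_\infty=0$ and $Q^v_{T+1}=0$, and define
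$$C^v_t=\mathrm E[Q^v_{t+1}\mid\mathcal F_t],\qquad Q^v_t=h_tv_t+(1-h_t)C^v_t,\qquad y^v_t=v_t-C^v_t .$$
Then $C_t^v=\mathrm E[v_\tau\mid\mathcal F_t,\tau>t]$ and $\mathrm EQ_1^v=\langle v,q\rangle$.

Backward induction in (1) gives $\partial_vV_t=-bQ_t^v$ and $\partial_vW_t=-bC_t^v$. In particular, $S=\mathrm EV_1/b$ satisfies $\partial_vS=-\langle v,q\rangle$. Since $h_t/(1-h_t)=A_te^{-W_t}$,
$$\partial_vh_t=-bh_t(1-h_t)y_t^v .$$

Put $\kappa_t=\Pi_th_t(1-h_t)$. Iterating the identity $\partial_vQ_t^u=y_t^u\,\partial_vh_t+(1-h_t)\partial_vC^u_t$ gives
$$J_p(u,v)=-bB(u,v),\qquad\text{where }B(u,v)=\mathrm E\sum_t\kappa_ty_t^uy_t^v,$$
and also
$$\partial_uy_s^v=\frac{b}{\Pi_{s+1}}\,\mathrm E\Big[\sum_{t>s}\kappa_ty_t^uy_t^v\,\Big|\,\mathcal F_s\Big].$$
The form $B$ is symmetric, so $\epsilon=0$. We have $\kappa_s/\Pi_{s+1}=h_s$ and
$$\partial_u\kappa_t=b\kappa_t\Big(\sum_{s<t}h_sy_s^u-(1-2h_t)y_t^u\Big).$$
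The product rule now yields
$$\partial_uB(v,v)=b\,\mathrm E\Big[\sum_{s<t}h_s\kappa_t\big(y_s^u(y_t^v)^2+2y_s^vy_t^uy_t^v\big)-\sum_t\kappa_t(1-2h_t)y_t^u(y_t^v)^2\Big].\tag{6}$$

Let $N_t=\mathbf 1\{\tau\ge t\}(\mathbf 1\{\tau=t\}-h_t)$ and $M^v=\sum_tN_ty_t^v$. Conditionally on $\mathcal F_T$, the $N_t$ are martingale differences with
$$\mathrm EN_t^2=\kappa_t,\qquad\mathrm EN_t^3=\kappa_t(1-2h_t),\qquad\mathrm EN_sN_t^2=-h_s\kappa_t\quad(s<t).$$
Any product in which the largest index appears only once has mean zero. Therefore $B(v,v)=\mathrm E(M^v)^2$, and (6) reads $\partial_uB(v,v)=-b\,\mathrm E[M^u(M^v)^2]$.

The third derivatives of $S$ commute, so $\partial_v^2\langle u,q\rangle=-b\,\partial_uB(v,v)$. Taking $u=p$ and adding $2J_p(v,v)$, we obtain
$$\partial_v^2R(p)=-b\,\mathrm E\big[(2-bM^p)(M^v)^2\big].\tag{7}$$

**Step 2: bounds that do not depend on patience.** Let $c_t=a_te^{-b\underline p}$, so that $\sum_tc_t\le\rho<1$. Since $W_t\ge0$, we have $h_t\le h_t/(1-h_t)\le c_t$. From any history, the probability of a later purchase is thus at most $\rho$.

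It follows that $0\le C_t^p\le\rho\bar p=\underline p$, and hence $0\le y_t^p\le\bar p$. The sum defining $M^p$ has at most one positive term, and its negative terms total at least $-\rho\bar p$. So
$$|M^p|\le\bar p.\tag{8}$$

Next, let $\|v\|_*^2=\mathrm E\sum_t\Pi_th_tv_t^2=\mathrm Ev_\tau^2$. By Cauchy–Schwarz, $(C_t^v)^2\le\rho\,\mathrm E[v_\tau^2\mid\mathcal F_t,\tau>t]$. Since $\Pi_th_t\le c_t\Pi_{t+1}$,
$$\|C^v\|_*^2\le\rho\sum_tc_t\,\mathrm E[v_\tau^2\mathbf 1\{\tau>t\}]\le\rho^2\|v\|_*^2 .$$
Thus $(1-\rho)\|v\|_*\le\|y^v\|_*\le2\|v\|_*$.

We also have $1-h_t\ge1-\rho$, $\Pi_t\ge1-\rho$, $bp_t<2$ and $0\le V_t\le\rho$. The last bound follows from $V_t\le W_t+c_t$. These give
$$(1-\rho)e^{-3}a_t\le\Pi_th_t\le a_t,\tag{9}$$
and therefore
$$e^{-3}(1-\rho)^4\sum_ta_t\mathrm Ev_t^2\le B(v,v)\le4\sum_ta_t\mathrm Ev_t^2 .$$
Combining this with (7) and (8),
$$\frac{\mu}{\underline w}\sum_ta_t\mathrm Ev_t^2\le-\partial_v^2R\le16\bar b\sum_ta_t\mathrm Ev_t^2 .$$

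For Assumption 1(b), evaluate $B$ and $M$ at the price process $\lambda p$. Then $\phi_p'=-bB(p,p)$ and $\phi_p''=b^2\mathrm E(M^p)^3$, and (8) gives $|M^p|\le\bar p/\lambda\le2\bar p$. Both derivatives are at most $16\bar b\bar p^2\sum_ta_t$ in absolute value.

Myopic revenue is $\mathrm E\sum_t\xi_tp_te^{-\beta_tp_t}$. Direct differentiation gives the same bounds, with $\xi_t$ inside the expectation in place of $a_t$. Integrating over $\nu$, adding the myopic part and using (2) proves the stated values of $\mu$, $\bar\mu$ and $L$.

**Step 3: equilibria satisfy (3).** Mark each strategic customer with her type, panel and shock sequence. The marks form a Poisson process. From the viewpoint of any one customer, the others form a Poisson process with the same intensity (the Slivnyak property; see Myerson 1998 for its use in games).

While she waits, she does not affect the public history. Once she buys, that history no longer affects her payoff. She therefore faces an optimal stopping problem under the equilibrium law of the public history. Ties have probability zero, and (1) describes her best response.

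Now condition on $\xi$, on the seller's random numbers, and on a public history up to period $t$. Along this history, the sets of marks that buy in different periods or panels are disjoint. The history constrains only the counts in the sets for periods before $t$. Counts in disjoint sets are independent, so $d_t^j$ is conditionally Poisson with mean
$$\alpha_j\Big(\int\Pi_th_t\,d\nu+\xi_te^{-\beta_tp_t^j}\Big)\le\alpha_j\bar w,\tag{10}$$
where $\Pi$ and $h$ are computed from $p^j$. This gives (3).

**Step 4: existence.** With finitely many public coin flips, there are countably many public histories. Assign to each history and panel a candidate strategic purchase rate in the interval $\alpha_j\bar a_t[(1-\rho)e^{-3},1]$. The set of assignments is convex and compact in the product topology.

An assignment defines a law of histories, with conditionally Poisson sales. By (2), total rates are bounded away from zero, so every history has positive probability. The transition probabilities are therefore continuous in the assignment, by dominated convergence.

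Recursion (1) then produces new rates $\alpha_j\int\Pi_th_t\,d\nu$. They lie in the same intervals by (9). They are continuous in the assignment because $V_t$ is bounded. The Schauder–Tychonoff theorem gives a fixed point. By the counting argument in Step 3, the corresponding stopping rules generate the law to which they are best responses. ∎

### A.3. Proof of Proposition 3

Let $v=p'-p$, and let "avg" denote the average over $\lambda\in[1-\delta,1+\delta]$. By the fundamental theorem of calculus and Assumption 2,
$$\langle v,G(p)\rangle=\operatorname{avg}\big[\langle v,q(\lambda p)\rangle+J_{\lambda p}(v,\lambda p)\big]\ge\operatorname{avg}\,(\partial_vR)(\lambda p)-\epsilon\sqrt T\|v\| .$$
By Assumption 1(a),
$$R(\lambda p')-R(\lambda p)\le\lambda\,(\partial_vR)(\lambda p)-\frac\mu2\lambda^2\|v\|^2 .$$
Divide by $\lambda$, use $R(\lambda p)/\lambda=\phi_p(\lambda)$, and average:
$$\operatorname{avg}\phi_{p'}-\operatorname{avg}\phi_p\le\langle v,G(p)\rangle+\epsilon\sqrt T\|v\|-\frac\mu2\|v\|^2 .$$
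By Assumption 1(b), each average on the left is within $L\delta^2T/6$ of its value at $\lambda=1$. These values are $R(p')$ and $R(p)$. Finally, $\epsilon\sqrt T\|v\|\le\frac\mu4\|v\|^2+\epsilon^2T/\mu$. ∎

### A.4. Proof of Theorem 1

Fix an equilibrium and $\theta\in\Theta$. Let $p_t=x_t^\top\theta_t$ and $v=p^\theta-p$. The process $v$ is bounded and adapted. By (3) and Cauchy–Schwarz,
$$\mathrm E[z_t\mid\mathcal F_t]=G_t(p),\qquad\mathrm E[z_t^2\mid\mathcal F_t]\le\frac{2(1+\delta^2)\sigma^2}{\delta^2}\le\frac{3\sigma^2}{\delta^2}.$$
We have $g_t^\top(\theta-\theta_t)=z_tv_t$. Take expectations in Lemma 1 below, and apply Jensen's inequality to the logarithm:
$$\langle v,G(p)\rangle\le\frac\eta2\cdot\frac{3\sigma^2}{\delta^2}\|v\|^2+\frac{m\ell}{2\eta}=\frac\mu4\|v\|^2+\frac{3\sigma^2m\ell}{\mu\delta^2}.$$
Proposition 3 now gives
$$R(p^\theta)-R(p)\le\frac{3\sigma^2m\ell}{\mu\delta^2}+\frac{L\delta^2T}3+\frac{\epsilon^2T}\mu .$$
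By Assumption 1(b), the seller earns
$$\frac{\phi_p(1+\delta)+\phi_p(1-\delta)}2+\frac\delta2\big[\phi_p(1+\delta)-\phi_p(1-\delta)\big]\ge R(p)-\frac32L\delta^2T .$$
The last two displays prove the bound. The claim about logit markets follows from Proposition 2. ∎

### A.5. Proof of Theorem 2

**(a)** Split the horizon into $m$ segments, each of length at least $\lfloor T/m\rfloor$. In segment $i$, let $x_t$ be the $i$th unit vector. All customers are myopic.

For a segment of length $n$, put $\gamma=n^{-1/4}/4$. Choose $\beta\in\{1,1+\gamma\}$ by an independent fair coin, and set $\beta_t=\beta$ and $\xi_t=e^\beta$ in that segment. Demand is $e^{-\beta(p-1)}$. Revenue is strongly concave on $I$ and is maximized at $1/\beta\in[\frac45,1]$, so the benchmark prices optimally in every segment.

Fix a segment and the coins of the other segments. Let $X_\beta=\sum_{t,j}\alpha_j(p_t^j-1/\beta)^2$, summed over the segment. Regret in the segment is at least a constant times $\mathrm E_\beta X_\beta$. On every path,
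$$X_1+X_{1+\gamma}\ge n\gamma^2/4=\sqrt n/64 .$$

The two demand curves are bounded away from zero and differ by $O(\gamma|p-1|)$. By the chain rule for Poisson observations, the laws of the history through this segment satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_{1+\gamma})\le C\gamma^2\mathrm E_1X_1$, with $C$ absolute.

If $\mathrm E_1X_1\le c'\sqrt n$ for a small enough constant $c'$, Pinsker's inequality bounds the total variation distance by $\frac12$. Then $\mathrm E_1X_1+\mathrm E_{1+\gamma}X_{1+\gamma}\ge\sqrt n/128$. In either case, regret in the segment, averaged over its coin, is $\Omega(\sqrt n)$. Summing over segments proves (a).

**(b)** Let $T=2n$, $x_t=1$, $\gamma=\epsilon/2$ and $s\in\{-1,1\}$. For $t\le n$, set
$$q_t=2-p_t,\qquad q_{n+t}=2-p_{n+t}+s\gamma(p_t-1).$$
Let sales be noiseless. Assumption 1 and condition (3) hold with absolute constants. The asymmetry is at most $\frac32\gamma\sqrt T\|v\|$, so Assumption 2 holds.

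For any panel, write $u=p_t-1$ and $u'=p_{n+t}-1$. Periods $t$ and $n+t$ together yield
$$2-u^2-u'^2+s\gamma u(1+u')\le2+s\gamma u .$$
Draw $s$ uniformly. Sales in the first half do not depend on $s$, so $u$ is independent of $s$. The policy therefore earns at most $2$ per pair in expectation. The constant price $1+s\gamma/4\in\Theta$ earns $2+\gamma^2/8$ per pair on average over $s$. The average regret is at least $n\gamma^2/8=\epsilon^2T/64$. ∎

### A.6. Proof of Theorem 3

Split the horizon into $n=T/H$ seasons of length $H$. Let $r=\lfloor\log_2T\rfloor+1$, and define $\Lambda>0$ by
$$\Lambda^2=c_0(r^3n)^{-1/2},$$
where $c_0\le1/16$ is an absolute constant chosen below. All price sensitivities equal $1$. The constants $\mu$ and $\bar\mu$ of Proposition 2 are absolute under (5).

**Step 1: the baseline.** Index the periods of a season by $i=1,\dots,H$. Let $\pi(i)$ be $i$ with its lowest nonzero binary digit set to zero. Following Dekel et al. (2014), put $U_0=0$ and
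$$U_i=U_{\pi(i)}+\frac{\chi_i}{8r},$$
where the $\chi_i$ are standard normal and independent within and across seasons.

Each $U_i$ is a sum of at most $r$ increments. Also, each period belongs to at most $r$ of the intervals $(\pi(i),i]$, because intervals of equal length are disjoint.

Let $\xi_t^\circ$ be $1+U_t$ clipped to $[\frac12,\frac32]$. The probability that any clipping occurs is at most $2Te^{-8r}\le e^{-6r}$.

**Step 2: the markets.** Let $\bar Z=-\log(1+\Lambda/e)$.

- Market 0 has only myopic customers, with baseline $\xi_t^\circ+e^{\bar Z}$.
- Market 1 has myopic baseline $\xi_t^\circ$. Each season also has a Poisson number of strategic customers with mean $H/\Lambda$. They have $a_t=\Lambda/H$ during that season and $a_t=0$ otherwise.

Both markets satisfy (2) with parameters (5). Fix a policy and an equilibrium in each market, with laws $\mathbb P_0$ and $\mathbb P_1$. Write
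$$\Delta^2=\frac1T\sum_t(p_t-1)^2,\qquad\Delta\ge0 .$$

In market 1, strategic demand is $e^{-p_t+Y_t}$, where $Y_t=\log\Pi_t-V_t$ is computed for the current season's customers. Put $\omega_t=e^{Y_t}-e^{\bar Z}$. By (10), sales are conditionally Poisson with mean
$$(\xi_t^\circ+e^{\bar Z})e^{-p_t}\ \text{ in market 0},\qquad(\xi_t^\circ+e^{\bar Z}+\omega_t)e^{-p_t}\ \text{ in market 1}.\tag{11}$$

**Step 3: the difference is driven by a small martingale.** Work within one season of market 1. Since $1-h_i=e^{W_i-V_i}$, we have $Y_i=\log\Pi_{i+1}-W_i$. Hence $Y_1,\dots,Y_H$ is a martingale. Its terminal value is
$$Y_H=-\sum_i\log(1+A_ie^{-W_i})\in[-\Lambda,0].$$
In particular, $|\omega_t|\le\Lambda$. Under the constant price $1$, the terminal value is $\bar Z$. Write $\bar A$ and $\bar W_i$ for the values of $A_i$ and $W_i$ under that price.

For $A,W\ge0$, the function $\log(e^W+A)$ is 1-Lipschitz in each argument. So (1) gives
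$$\|W_i-\bar W_i\|_{L^2}\le\sum_{j>i}\|A_j-\bar A\|_{L^2}.$$
Also,
$$\big|\log(1+Ae^{-W})-\log(1+\bar Ae^{-\bar W})\big|\le|A-\bar A|+\bar A|W-\bar W| .$$
Since $H\bar A\le1$ and $|A_i-\bar A|\le(\Lambda/H)|p_i-1|$, we obtain
$$\mathrm E_1(Y_H-\bar Z)^2\le\Big(\frac{2\Lambda}H\sum_i\|p_i-1\|_{L^2}\Big)^2\le\frac{4\Lambda^2}H\sum_i\mathrm E_1(p_i-1)^2 .$$

In each season, set $Y_0=\bar Z$ and $\omega_0=0$. The increments $Y_i-Y_{i-1}$ are orthogonal, and each lies in at most $r$ of the intervals $(\pi(i),i]$. The exponential is 1-Lipschitz on $(-\infty,0]$. Therefore the sum $\Gamma=\sum_t(\omega_t-\omega_{\pi(t)})^2$, taken over all seasons, satisfies
$$\mathrm E_1\Gamma\le4rn\Lambda^2\,\mathrm E_1\Delta^2.\tag{12}$$

**Step 4: the seller has little information.** Fix a version of $\omega_t$, as a function of the public history, with $|\omega_t|\le\Lambda$ everywhere. For $k\in\{0,1\}$, define an auxiliary law $\tilde{\mathbb P}_k$ by running the policy with Poisson sales of mean $\max(O_t,0)e^{-p_t}$, where
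$$O_t=1+U_t+e^{\bar Z}+k\,\omega_t .$$
By (11), $\tilde{\mathbb P}_k$ and $\mathbb P_k$ can be coupled to agree unless clipping occurs.

Add the seller's random numbers and the past values of $O$ to the record, and set $O_0=1+e^{\bar Z}$ in each season. Given the record up to the choice of $p_t$, the variable $O_t$ is normal with variance $1/(64r^2)$ and mean $O_{\pi(t)}+k(\omega_t-\omega_{\pi(t)})$. All other conditional laws are the same for both values of $k$.

The chain rule, (12) and the bound $\Gamma\le4\Lambda^2T$ give
$$\mathrm{KL}(\tilde{\mathbb P}_1\|\tilde{\mathbb P}_0)=32r^2\,\tilde{\mathrm E}_1\Gamma\le32r^2\big(\mathrm E_1\Gamma+4\Lambda^2Te^{-6r}\big)\le128r^3n\Lambda^2\,\mathrm E_1\Delta^2+\Lambda^2.\tag{13}$$

**Step 5: the markets need different prices.** In market 0, the derivative of revenue vanishes at the constant price $1$. Hence
$$\mathrm{Regret}_0\ge\frac\mu2T\,\mathrm E_0\Delta^2.\tag{14}$$

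In market 1, strategic demand under a constant price $\lambda$ is $1/(e^\lambda+\Lambda)$ in each period. By (4), at the constant price $1$,
$$\partial_vR=\gamma\sum_t\mathrm Ev_t,\qquad\text{where }\gamma=\frac{\Lambda}{(e+\Lambda)^2}\in\Big[\frac\Lambda9,\frac\Lambda7\Big].$$
The constant price $1+\gamma/\bar\mu\in\Theta$ improves on price $1$ by at least $\gamma^2T/(2\bar\mu)$. By strong concavity, the policy improves on price $1$ by at most $T\,\mathrm E_1[\gamma\Delta-\frac\mu2\Delta^2]$.

Suppose that both regrets are at most $c_1\gamma^2T$, where $c_1=\mu/(256\bar\mu^2)\le1/(4\bar\mu)$. Then
$$\mathrm E_1\Big[\gamma\Delta-\frac\mu2\Delta^2\Big]\ge\frac{\gamma^2}{4\bar\mu}.\tag{15}$$
By Cauchy–Schwarz, (15) implies $\mathrm E_1\Delta^2\le4\gamma^2/\mu^2\le\Lambda^2/\mu^2$. The divergence in (13) is then at most $128c_0^2/\mu^2+c_0$.

Choose $c_0$ small and $T_0$ large. Pinsker's inequality and the two couplings then bound the total variation distance between the two laws of prices by $\mu/(4\bar\mu)$.

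The positive part of $\gamma\Delta-\frac\mu2\Delta^2$ is at most $\gamma\Delta$ and at most $\gamma^2/(2\mu)$. So (14) and (15) give
$$\frac{\gamma^2}{4\bar\mu}\le\gamma\,\mathrm E_0\Delta+\frac{\gamma^2}{8\bar\mu}\le\gamma^2\sqrt{\frac{2c_1}\mu}+\frac{\gamma^2}{8\bar\mu}<\frac{\gamma^2}{4\bar\mu},$$
a contradiction. One of the two regrets therefore exceeds
$$c_1\gamma^2T\ge\frac{c_0c_1}{81}\cdot\frac{\sqrt{HT}}{r^{3/2}}.\qquad∎$$

### A.7. Proof of Theorem 4

Regret is always at most $\bar p\bar wT$, which suffices when $mH\ell>T$. Assume that $mH\ell\le T$. For $t$ in block $k$, let $p_t=x_t^\top\theta_k$ and $\tilde p_t=(1+\delta\zeta_k)p_t$. Fix $\theta\in\Theta$ and put $v=p^\theta-p$.

Call a strategic customer a *$k$-customer* if her first period with $a_t>0$ is in block $k$. She can buy only in blocks $k$ and $k+1$, and by her first period she knows all their prices. Her demand is therefore a fixed function of $(1+\delta\zeta_k)\theta_k$ and $(1+\delta\zeta_{k+1})\theta_{k+1}$.

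By induction, $g_k$ and the sales through block $k$ depend on the signs only through $\zeta_0,\dots,\zeta_{k+1}$. The vector $\theta_{k+1}$ uses only $g_j$ with $j\le k-3$. Thus
$$(\theta_1,\dots,\theta_{k+1},\xi)\ \text{ is independent of }\ (\zeta_{k-1},\zeta_k,\zeta_{k+1}).\tag{16}$$

For independent fair signs $\zeta,\zeta',\zeta''$ and any function $F$,
$$\mathrm E[(\zeta+\zeta'+\zeta'')F(\zeta,\zeta')]=\tfrac12[F(1,1)-F(-1,-1)].$$
In block $k$, apply this identity separately to the $(k-1)$-customers, the $k$-customers and the myopic customers, using (10) and (16). The result is
$$\mathrm E\sum_tz_tv_t=\langle v,G(p)\rangle .$$

Moreover, $\mathrm E[z_t^2\mid\mathcal F_t]\le21\sigma^2/\delta^2$. By Cauchy–Schwarz within each block,
$$\mathrm E\sum_k\big(g_k^\top(\theta-\theta_k)\big)^2\le\frac{21\sigma^2H}{\delta^2}\|v\|^2,\qquad\mathrm E\sum_k|g_k|^2\le\frac{21\sigma^2HT}{\delta^2}.$$
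Apply Lemma 1 to each of the four copies, and then Proposition 3:
$$R(p^\theta)-R(p)\le\frac{84\sigma^2mH\ell}{\mu\delta^2}+\frac{L\delta^2T}3 .$$

The seller earns $R(\tilde p)$. By (4), $\partial_{\tilde p-p}R(p)$ is a sum of expectations of $\zeta_k$ times a function of $(\theta_{k-1},\theta_k,\theta_{k+1},\xi)$. It vanishes by (16). Proposition 2 then gives $R(\tilde p)\ge R(p)-\bar\mu\bar p^2\delta^2T/2$. The choice of $\delta$ completes the proof. ∎

### A.8. Lemma

The following is the standard analysis of the online Newton step (Hazan, Agarwal and Kale 2007). It needs no bound on the gradients.

**Lemma 1.** *For any $\eta>0$, any vectors $g_1,\dots,g_n$ and any $\theta\in\Theta$, the updates in step 3 of Algorithm 1 satisfy*
$$\sum_kg_k^\top(\theta-\theta_k)\le\frac\eta2\sum_k\big(g_k^\top(\theta-\theta_k)\big)^2+\frac1{2\eta}\Big[1+m\log\Big(1+\eta^2D^2\sum_k|g_k|^2\Big)\Big].$$

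*Proof.* Write $|y|_\Sigma^2=y^\top\Sigma y$ and $s_k=g_k^\top(\theta-\theta_k)$. Projection does not increase the distance to $\theta$, so
$$|\theta_{k+1}-\theta|^2_{\Sigma_k}\le|\theta_k-\theta|^2_{\Sigma_{k-1}}+s_k^2-\frac2\eta s_k+\frac1{\eta^2}g_k^\top\Sigma_k^{-1}g_k .$$
Sum over $k$ and use $|\theta_1-\theta|^2_{\Sigma_0}\le\eta^{-2}$. For the last term,
$$g_k^\top\Sigma_k^{-1}g_k=1-\frac{\det\Sigma_{k-1}}{\det\Sigma_k}\le\log\frac{\det\Sigma_k}{\det\Sigma_{k-1}} .$$
These logarithms telescope, and $\det\Sigma_n/\det\Sigma_0\le(1+\eta^2D^2\sum_k|g_k|^2)^m$. Rearranging gives the claim. ∎
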